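# Sparse features can learn rough targets at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petrini, Cagnetta, Vanden-Eijnden and Wyart predicted the learning curve of a one-hidden-layer ReLU network of minimal norm that interpolates a Gaussian random function on the sphere $\mathbb S^{d-1}$. For a target of smoothness $\nu_t<(d+2)/2$, their formula gives a mean squared error of order $n^{-2\nu_t/(d-1)}$. It rests on an ansatz, and existing bounds for minimum-norm networks do not apply, because these targets have infinite norm. We prove the predicted exponent when $d\ge5$ and $|2\nu_t-3|\le d-4$, hence for all $0<\nu_t\le(d-1)/2$ when $d\ge7$. The result holds simultaneously for all interpolating networks of nearly minimal norm, with no assumption of uniqueness or sparsity, and no learning method has a better exponent. For $d\ge5$ and the remaining $\nu_t<(d+2)/2$, we locate the exponent in an interval of length less than $1/(d-1)$.

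## 1 Introduction

The test error of a neural network often decays as a power $n^{-\beta}$ of the number of examples, and the exponent $\beta$ gives a way to compare training regimes. In the *lazy* regime a wide network is a kernel method [2], so its predictor is linear in the data. In the *feature* regime the neurons move. With one hidden ReLU layer and vanishing weight decay, they solve an L1 minimization problem [3], whose solution has no closed form.

Petrini et al. [1] compared the two regimes on Gaussian random functions of smoothness $\nu_t$. For the feature regime they arrived at
$$\beta^{\rm FEATURE}=\frac{\min\{d+2,\;2\nu_t\}}{d-1}.\tag{1.1}$$
The first branch says that sparse features are a handicap on smooth targets. The second, which we call the *rough branch*, says that they cost nothing otherwise.

For $d>2$, formula (1.1) is obtained by postulating that the predictor reproduces the low modes of the target and that the neurons add incoherently at high frequency. The postulate is hard to justify on the rough branch. There the norm of the trained network diverges with $n$, the neurons have no limiting signed measure to approach, and their positions depend on all the data.

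### 1.1 Our contribution

- We prove the rough branch of (1.1) for $d\ge5$ and $|2\nu_t-3|\le d-4$. The setting is that of [1]: independent uniform inputs, exact interpolation and mean squared error.
- We strengthen the statement in that range. The uniqueness assumption of [1] is removed. The bound is uniform over all interpolating networks, sparse or not, whose norm is within a factor $1+n^{-1/(2(d-1))}$ of the minimum. The exponent is optimal among all predictors.
- For $d\ge5$ and the rest of the rough branch, we prove two-sided bounds with an explicit gap.

We do not treat $d\le4$ or the smooth branch, and our upper bounds lose a factor $n^{o(1)}$.

### 1.2 Related work

For kernels, learning curves were predicted in [4, 5], and rigorous noiseless rates are given in [6]. These analyses use the linearity of the predictor.

The closest rigorous results on minimum-norm networks assume a target of finite norm. E, Ma and Wu [7] obtain a squared error $O(n^{-1/2})$ for Barron targets. Li, Shi and Zhou [8] find the worst-case interpolation error on a weighted variation space. Our targets almost surely have infinite variation norm, by Lemma 6 below. Yang and Zhou [9] allow rough targets, but study regularized regression with noisy labels. Approximation rates and their saturation are studied in [10, 11, 12]; they do not say which network interpolation selects. Sharp results on minimum-L1 interpolation [13, 14] concern high-dimensional linear models with Gaussian-type covariates.

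We borrow several ideas. Bounding dual variables through an explicit interpolant is the quotient-property argument of compressed sensing [15]. Maurey's sampling method is used to control empirical norms, as in [16]. Locating an optimizer through the concentration of constrained optimal values is a familiar device, see [17]. Our lower bound is a standard local nondeterminism argument, compare [20]. What we add is a way to combine concentration with the sign and rotation symmetries of the problem, so as to exclude coherent groups of neurons.

## 2 Problem and notation

**Task.** The inputs $X=(x_1,\dots,x_n)$ are independent, with the uniform law $\tau$ on $\mathbb S^{d-1}$. The target is independent of $X$ and has the spherical harmonic expansion $f^*=\sum_{k,l}f^*_{k,l}Y_{k,l}$, with independent coefficients $f^*_{k,l}\sim\mathcal N(0,c_k)$. We assume
$$c_k\asymp(1+k)^{-2\nu_t-(d-1)}\ \ (k\text{ even}),\qquad c_1\ge0,\qquad c_k=0\ \ (k\ge3\text{ odd}).$$

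**Networks in the feature regime.** A network is a signed measure $\gamma$ on the sphere, with total variation $\|\gamma\|$ and output
$$T\gamma(x)=\int\sigma(\theta\cdot x)\,d\gamma(\theta),\qquad\sigma(t)=\max\{t,0\}.$$
Networks of finite width are the finitely supported measures. Let $N^*$ be the least norm of a network with $T\gamma=f^*$ on $X$, and set
$$\mathcal M_n=\Big\{\gamma:\ T\gamma=f^*\text{ on }X,\quad\|\gamma\|\le\big(1+n^{-\frac1{2(d-1)}}\big)N^*\Big\}.$$
This set contains every minimizer, and in particular the feature-regime predictor of [1].

## 3 Asymptotic analysis of generalization

Following [1], the error of a predictor $f^n$ is $\overline\epsilon(n)=\mathbb E_{f^*}\|f^n-f^*\|_{L^2(\tau)}^2$.

**Main Result.**

> **Theorem 1.** Let $d\ge5$ and $0<\nu_t<(d+2)/2$, and put
> $$\kappa=\max\Big\{0,\ \frac{|2\nu_t-3|-(d-4)}3\Big\}\in[0,1).$$
> (a) For every $\varepsilon>0$, with probability tending to one over $X$,
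> $$\mathbb E_{f^*}\sup_{\gamma\in\mathcal M_n}\|T\gamma-f^*\|_{L^2(\tau)}^2\le n^{-\frac{2\nu_t-\kappa}{d-1}+\varepsilon}.$$
> (b) There is $c>0$ such that, for every $X$, every predictor computed from the data has $\overline\epsilon(n)\ge c\,n^{-2\nu_t/(d-1)}$.
>
> In particular, if $|2\nu_t-3|\le d-4$, every rule that selects a network in $\mathcal M_n$ from the data has $\overline\epsilon(n)=n^{-2\nu_t/(d-1)+o(1)}$ in probability.

For example, an infinitely wide ReLU teacher with independent Gaussian weights has $\nu_t=3/2$. A minimum-norm student learns it with exponent exactly $3/(d-1)$ in every dimension $d\ge5$.

**Strategy.** The rest of this section is informal; the proofs are in the appendices. Let $h=n^{-1/(d-1)}$ be the typical distance between inputs. The fine structure of the predictor near $x$ comes from the neurons in the band $|\theta\cdot x|\le h$. A scaling estimate suggests that, if one band held a fixed fraction of the norm, its neurons could build a bump between the training points and multiply the squared error by $1/h$. We must show that nearly optimal networks do not do this.

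We use two symmetries. First, $f^*$ and $-f^*$ have the same law. By Gaussian concentration, if an error pattern with a short description occurs in a nearly optimal network, then the opposite pattern occurs in another nearly optimal network *for the same data*. Second, the law of the data is invariant under rotations. If one nearly optimal network loads a union of bands, then others, again for the same data, load most of its rotated copies.

**Properties of the predictor.** Averaging these rotated networks and testing against a solution of the dual problem gives the following estimate.

> **Proposition 1 (informal).** Rescale the target so that the minimal norm is about one, and let $\kappa=0$. If a nearly optimal network has $t\ge1$ times the predicted $L^2$ error, then its mass on any $J$ bands is at most $n^{o(1)}t\sqrt{Jh}$.

**Decay of the error (sketch).** An error $D$ times larger than predicted forces a mass of about $D\sqrt{Jh}$ on some $J$ bands. This alone is compatible with Proposition 1. However, the excess error lives on a small set and has a short description. The first symmetry supplies a second network with the opposite excess error, loading the same bands. The average of the two is nearly optimal and still loads these bands, but its error is much smaller. This contradicts Proposition 1 unless $D=n^{o(1)}$.

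## 4 Conclusion

When $\kappa=0$, no method gains a power of $n$ over feature learning, not even the Bayes predictor. Near-minimality of the norm suffices for this, however the network was found.

We have not proved the whole of (1.1). For $(d-1)/2<\nu_t<(d+2)/2$, the low modes of the target fluctuate too much for our concentration argument, and a gap $\kappa/(d-1)$ remains. Nearby training points cause a similar gap for small $\nu_t$ when $d=5,6$. Closing these gaps, treating $d\le4$ and removing the factor $n^{o(1)}$ are left open here.

## A Spherical harmonics and approximation

**Conventions.** We write $\nu=\nu_t$ and
$$m=d-1\ge4,\quad s=\tfrac{m+3}2,\quad h=n^{-1/m},\quad b=\min\{\tfrac32,\tfrac m2-|\nu-\tfrac32|\},\quad\delta_K=(K/n)^{b/m},\quad\Delta=h^{b/3}.$$
Thus $b>0$, $\kappa=1-2b/3$ and $\sqrt h\le\Delta$.

Throughout, $n$ is large. Both $U\lesssim V$ and $U=\tilde O(V)$ mean $|U|\le C(\log n)^CV$. Constants depend only on $d$, the spectrum and fixed exponents such as $\varepsilon$. A dyadic number is an integer power of $2$. Functions are identified with densities against $\tau$.

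**Spectrum of the ReLU.** On harmonics of even degree $k$, the operator $T$ has an eigenvalue of modulus $\asymp(1+k)^{-s}$ [3, App. D]. It sends odd measures to linear functions. With $\Pi_k$ the projection on degree $k$, define
$$\|u\|_*^2=\sum_k(1+hk)^{-2s}\|\Pi_ku\|_2^2 .$$
Then $\|u\|_*\le\|u\|_2$ and $\|u\|_*\lesssim\sqrt n\,\|u\|$. For even $F$,
$$\|T^{-1}F\|_2\lesssim\|F\|_{H^s},\qquad\|T^{-1}F\|_*\lesssim h^{-s}\|F\|_2.\tag{A.1}$$

**Smoothing.** For small $\rho$, let $\Lambda_\rho$ be convolution with a smooth nonnegative zonal kernel, supported in a cap of radius $\rho$, with $j$-th derivatives $O(\rho^{-m-j})$. Normalize it to fix linear functions, so that its mass is $1+O(\rho^2)$. Put $H_\rho=(1-\Lambda_\rho)^d$. Taylor expansion and integration by parts give three properties.

- **(S1)** The kernel of $1-H_\rho$ is supported in radius $d\rho$, has size $O(\rho^{-m})$ and has gradient $O(\rho^{-m-1})$. Its multiplier is $O((1+k\rho)^{-s})$.
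- **(S2)** The multiplier of $H_\rho$ is $O(\min\{1,((1+k)\rho)^{2d}\})$. Hence $\|H_\rho Tu\|_2\lesssim h^s\|u\|_*$ for $\rho\le h$.
- **(S3)** For $1\le j\le2d$, the kernel of $(1-\Lambda_\rho)^jT$ is even, $O(1)$-Lipschitz and of size $O(\rho)$. It vanishes for $|\theta\cdot x|>j\rho$, where $\sigma$ is locally linear.

**Bands.** Let $B_\rho(x)=\{\theta:|\theta\cdot x|\le\rho\}$ and
$$[u]_\rho^2=\|u\|\,\sup_x\frac{|u|(B_\rho(x))}{\rho}.$$
Averaging over centers in a cap of radius $C\rho'$ shows that $[u]_{\rho'}\le C[u]_\rho$ for $\rho'\ge\rho$. In particular $\|u\|\le C[u]_\rho$.

An *$M$-network* is an even measure with at most $M$ antipodal pairs of atoms, whose positions and weights lie in fixed grids of mesh $n^{-C_0}$, with weights bounded by $n^{C_0}$. There are $e^{O(M\log n)}$ of them. All sizes and accuracies below are polynomial in $n$, so we fix $C_0$ large and omit the rounding errors.

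**Lemma 1.** Let $u$ be an even measure and $M\ge1$.

(a) Some $2M$-network $v$ satisfies $\|T(u-v)\|_\infty\lesssim\|u\|M^{-s/m}$.

(b) Let $P=(1-\Lambda_\rho)^j$ with $1\le j\le2d$. Then $\|PTu\|_\infty\lesssim\rho^{3/2}[u]_\rho$, and some $M$-network $v$ satisfies $\|PT(u-v)\|_\infty\lesssim\rho^{3/2}[u]_\rho M^{-1/2}$.

*Proof.* By [10] and [11, Thm. 1], for each probability measure $u$ on $\mathbb S^m$ there is a probability measure $v$ on $M$ points with $\sup_x\big|\int|\theta\cdot x|\,d(u-v)\big|\le CM^{-1/2-3/(2m)}$. Applying this to the positive and negative parts gives (a).

By (S3), $\|PTu\|_\infty\lesssim\rho\min\{\|u\|,\rho[u]_\rho^2/\|u\|\}$. This gives the first bound in (b). It also gives the second, with $v=0$, if $M<\|u\|^2/(\rho[u]_\rho^2)$. For larger $M$, sample $M$ signed atoms from $|u|/\|u\|$ and symmetrize. At each $x$ the resulting estimator has variance $O(\rho^3[u]_\rho^2/M)$, and its summands are $O(\rho\|u\|/M)=O(\rho^{3/2}[u]_\rho M^{-1/2})$. Bernstein's inequality on a fine net concludes. ∎

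**Proof of Theorem 1(b).** The conditional variance of $f^*(x)$ given its values on $X$ is the supremum of $p(x)^2$ over the $p$ in the Cameron–Martin unit ball that vanish on $X$. On even functions the Cameron–Martin norm is equivalent to that of $H^{\nu+m/2}$. An even bump of height one and radius $\rho$ has norm $O(\rho^{-\nu})$ there. Therefore
$$\operatorname{Var}\big(f^*(x)\,\big|\,f^*|_X\big)\ge c\operatorname{dist}(x,\pm X)^{2\nu},\tag{A.2}$$
and the same holds for the even part of $f^*$. At least half of the sphere is at distance $\ge c'h$ from $\pm X$. Integrating (A.2) proves (b). ∎

## B Training points and target

**Normalization.** Let $f$ be the even part of $Af^*$, where $A=h^{s-\nu}$, and let $\|\cdot\|_{\rm CM}$ be its Cameron–Martin norm. The predicted $L^2$ error is now $h^s$. An even measure $\gamma$ *fits* an even function $p$ on $X$ if $T\gamma+\ell=p$ on $X$ for some linear $\ell$. Let $N$ be the least norm of a measure fitting $f$. We return to the original problem at the end of Appendix E.

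**Regular samples.** Put
$$\rho_i=\min\{h,\ \min_{j\ne i}\operatorname{dist}(x_i,\pm x_j)\},\qquad I_\rho=\{i:\rho_i\le\rho\}.$$
For dyadic $\rho<2h$, *class $\rho$* is the set $I_\rho\setminus I_{\rho/2}$. Call $X$ *regular* if:

- all $\rho_i\ge h^3$;
- $|I_\rho|\le n(\rho/h)^m\log^2n$ for all dyadic $\rho$;
- every cap of radius $h$ contains at most $\log^2n$ points.

Regularity is invariant under rotations. It has probability $1-o(1)$ by the Markov and Chernoff inequalities. It implies that each band $B_h(x)$ contains $\lesssim nh$ points. Consequently, a linear function bounded by $a$ on half of the points is bounded by $a/h$ everywhere.

An event holds *with overwhelming probability* (w.o.p.) if the probability that $X$ is regular and the event fails is $O(n^{-C})$ for every $C$. We always intersect such events with regularity. When a regular $X$ is fixed, the term refers to $f$, uniformly in $X$. Sets defined below by the existence of a measure are analytic, so they are measurable and admit measurable selections.

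We use three standard concentration facts [18], with $K\ge1$.

- **(C1)** Two sets of targets of probability at least $e^{-2K}$ contain points at Cameron–Martin distance at most $C\sqrt K$.
- **(C2)** Two sets of samples of probability at least $e^{-2K}$ contain samples that differ in at most $C\sqrt{nK}$ points.
- **(C3)** A continuous seminorm $Q$ satisfies $\mathbb P(Q(f)>t\,\mathbb EQ(f))\le2e^{-ct^2}$.

For dyadic $\rho\le1$, let $p_\rho$ be the projection of $p$ on the degrees with $1/\rho\le1+k<2/\rho$. Then $\mathbb Ef_\rho(x)^2\le CA^2\rho^{2\nu}$. W.o.p., for all small dyadic $w\ge h$,
$$\|f\|_\infty\lesssim1,\qquad\|T^{-1}f\|_*\lesssim1,\qquad\|H_wf\|_\infty\lesssim h^s(w/h)^\nu.\tag{B.1}$$
Indeed, $\mathbb E\|T^{-1}f\|_*^2\lesssim\sum_\rho A^2\rho^{2\nu}(\rho+h)^{-2s}\lesssim1$. The expected supremum of a Gaussian polynomial of degree at most $2/\rho$ is at most $C\sqrt{\log(2/\rho)}$ times its largest standard deviation. Sum over $\rho$, using (S2), and apply (C3).

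**Lemma 2.** Fix a set $U$, a scale $\rho\le2h$ and $K\ge1$. Outside an event of probability $Ce^{-2K}$, a regular sample satisfies
$$\#\{i\in I_\rho:x_i\in U\}\lesssim n(\rho/h)^m\tau(U)+K.$$

*Proof.* By Chernoff's inequality we may assume that $U$ contains at most $K_0=C(n\tau(U)+K)$ points. This settles $\rho\ge h$.

For $\rho<h$, reveal the points in order. Call $j$ a hit if $\pm x_j$ is within $\rho$ of an earlier point of $U$. As long as $U$ contains at most $K_0$ points, a hit has conditional probability at most $C\rho^mK_0$. So there are $O(n\rho^mK_0+K)$ hits, except with probability $e^{-2K}$. By regularity each hit is close to $\lesssim1$ points. This counts the $i$ that have a close neighbor of larger index. Reversing the order counts the others. ∎

Let $\omega_i$ be a standard even bump, equal to $1$ at $\pm x_i$ and supported within distance $\rho_i/2$ of these points. The bumps are disjoint. Interpolating between integer Sobolev orders gives
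$$\Big\|\sum_{i\in\text{class }\rho}\xi_i\omega_i\Big\|_{H^s}^2\lesssim\rho^{-3}\sum\xi_i^2.\tag{B.2}$$

**Lemma 3.** For regular $X$ there is a linear map $G$ from even continuous functions to even densities, with $TGp=p$ on $X$ and $\mathbb E\|Gf\|_2\lesssim1$. For every $K\ge1$ there are continuous seminorms $Q',Q''$ such that
$$\|Gp\|_2\le Q'(p)+Q''(p),\qquad\mathbb EQ'(f)\lesssim\delta_K,\qquad Q''(p)\lesssim\delta_KK^{-1/2}\|p\|_{\rm CM}.$$

*Proof.* For dyadic $\rho\ge h$ let $\chi_\rho=1$. For dyadic $\rho<h$ let $0\le\chi_\rho\le1$ be an even cutoff with $j$-th derivatives $O(\rho^{-j})$, equal to $1$ on $\{\pm x_i:i\in I_\rho\}$ and supported within $\rho$ of this set. Its support has measure $\lesssim(\rho/h)^{2m}$, and it vanishes if $\rho<h^3$. Define
$$TGp=\sum_\rho\chi_\rho p_\rho+\sum_i\xi_i(p)\,\omega_i,\qquad\xi_i(p)=p(x_i)-\sum_\rho\chi_\rho(x_i)p_\rho(x_i).$$
For $p=f$, and for $p$ of finite Cameron–Martin norm, $\xi_i(p)=\sum_{\rho'<\rho_i}(1-\chi_{\rho'}(x_i))p_{\rho'}(x_i)$.

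Group the bumps by class, which leaves $O(\log n)$ terms, and put $\lambda=\rho/h$. Up to logarithms, their squared $H^s$ norms obey these bounds.

| Term | Mean at $p=f$ | Supremum over the Cameron–Martin unit ball |
|---|---|---|
| $\chi_\rho p_\rho$, $\lambda\ge1$ | $\lambda^{2\nu-3-m}$ | $\lambda^{2\nu-3}/n$ |
| $\chi_\rho p_\rho$, $\lambda<1$ | $\lambda^{2\nu-3+m}$ | $\lambda^{2\nu-3}/n$ |
| bumps of class $\rho$ | $\lambda^{2\nu-3+m}$ | $\lambda^{2\nu-3}/n$ |

For the first two rows, Leibniz's rule and isotropy bound the mean by $A^2\rho^{2\nu-2s}\tau(\operatorname{supp}\chi_\rho)$. The supremum follows from $\|p_\rho\|_2\le CA\rho^{\nu+m/2}\|p\|_{\rm CM}$.

For the last row, use (B.2) and $\mathbb E\xi_i(f)^2\lesssim A^2\rho^{2\nu}$. For the supremum, use the Marcinkiewicz–Zygmund bound $\sum_ip_{\rho'}(x_i)^2\le C\rho'^{-m}\|p_{\rho'}\|_2^2$, valid for $\rho'/2$-separated points [19, Ch. 5], and sum over $\rho'\le\rho$.

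With $z=\max\{\lambda,1/\lambda\}$, the two columns are $\lesssim z^{-2b}$ and $\lesssim z^{m-2b}/n$. Using (A.1), put the terms with $z\ge(n/K)^{1/m}$ in $Q'$ and the others in $Q''$. ∎

## C Reflection and concentration

In this appendix $K\ge\log^2n$.

**Lemma 4 (reflection).** Fix a regular $X$ and a family of at most $e^K$ sets of targets. W.o.p., every set $\mathcal A$ of the family that contains $f$ also contains some $f'$ with $\|G(f+f')\|_2\lesssim\delta_K$.

If $\gamma'$ fits $f'$, then $G(f+f')-\gamma'$ fits $f$. This is how the lemma will be used.

*Proof.* By (C3), the event $\Omega=\{Q'(f)\le\log n\cdot\mathbb EQ'(f)\}$ holds w.o.p. It is symmetric. By (C1) and Lemma 3,
$$\text{two subsets of }\Omega\text{ of probability}\ge e^{-2K}\text{ contain }p,p'\text{ with }\|G(p-p')\|_2\lesssim\delta_K.\tag{C.1}$$
Let $\mathcal B$ consist of the $f\in\mathcal A\cap\Omega$ for which the conclusion fails, with the constant of (C.1). If $\mathbb P(\mathcal B)\ge e^{-2K}$, applying (C.1) to $\mathcal B$ and $-\mathcal B$ gives a contradiction. A union bound concludes. ∎

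Call a set $\mathcal C$ of even measures *admissible* if it is nonempty, convex, weak-$*$ closed, invariant under $\gamma\mapsto-\gamma$, and bounded by $n^2$ in norm. Define
$$\Phi_{\mathcal C}(X,p)=\inf\{\|g\|_2:\ \gamma+g\text{ fits }p\text{ on }X\text{ for some }\gamma\in\mathcal C\}.$$
Removing points cannot increase $\Phi_{\mathcal C}$. Moreover $\Phi_{\mathcal C}(X,0)=0$ and $|\Phi_{\mathcal C}(X,p)-\Phi_{\mathcal C}(X,p')|\le\|G(p-p')\|_2$.

**Lemma 5.** Fix a family of at most $e^K$ admissible sets.

(a) Fix a regular $X$ and $I\subset X$ with $|I|\le\min\{K,n/2\}$. W.o.p., all $\mathcal C$ in the family satisfy $\Phi_{\mathcal C}(X,f)\le\Phi_{\mathcal C}(X\setminus I,f)+\tilde O(\delta_K)$.

(b) There is an event in $(X,f)$, holding w.o.p., on which each $\Phi_{\mathcal C}$ has oscillation $\lesssim\delta_{\sqrt{nK}}$.

*Proof.* (a) We may assume $\|Gf\|_2+\|f\|_\infty\lesssim1$. Choose the least $a\in n^{-1}\mathbb N$ above $\Phi_{\mathcal C}(X\setminus I,f)$. There are $\gamma\in\mathcal C$, a density $g$ with $\|g\|_2\le a$, and a linear $\ell$, such that $e=T(\gamma+g)+\ell-f$ vanishes on $X\setminus I$. By regularity $\ell$ is polynomially bounded, and hence so is $e$. Round $e|_I$ to a vector $v$ in a grid of mesh $n^{-C_0}$.

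Consider the set of targets admitting such a representation with given $(\mathcal C,a,v)$. There are $e^{\tilde O(K)}$ such sets. Lemma 4 supplies $f'$ in the same set as $f$, with a representation $(\gamma',g',\ell',e')$. With linear part $(\ell-\ell')/2$, the measure
$$\tfrac12(\gamma-\gamma')+\tfrac12\big(g-g'+G(f+f')\big)$$
has error $(e-e')/2$ on $X$ for the target $f$. This error vanishes off $I$ and is $O(n^{-C_0})$ on $I$, so (B.2) removes it at negligible cost. The first term lies in $\mathcal C$, and the second has $L^2$ norm at most $a+\tilde O(\delta_K)$.

(b) Let $\operatorname{med}(X)$ be the least median of $\Phi_{\mathcal C}(X,\cdot)$. For regular $X$, (C.1) gives $|\Phi_{\mathcal C}(X,f)-\operatorname{med}(X)|\lesssim\delta_K$ on $\Omega$, outside probability $2e^{-2K}$.

Suppose that regular samples $X,X'$ differ on a set $I$ of at most $C\sqrt{nK}$ points. Part (a) gives
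$$\operatorname{med}(X)\le\operatorname{med}(X\setminus I)+\tilde O(\delta_{\sqrt{nK}})\le\operatorname{med}(X')+\tilde O(\delta_{\sqrt{nK}}).$$
If $|I|>n/2$ this is trivial, since $\operatorname{med}(X)\lesssim1$. By (C2), on regular samples $\operatorname{med}(X)$ is within $\tilde O(\delta_{\sqrt{nK}})$ of a constant, outside probability $2e^{-2K}$. Take a union bound over $\mathcal C$. ∎

Let $X^\circ$ consist of the points with $\rho_i>h^{4/3}$, and let $N^\circ\le N$ be the least norm of a measure fitting $f$ on $X^\circ$.

**Lemma 6.** There is a deterministic $N_0$ with $1\lesssim N_0\lesssim1$ such that, w.o.p., $N_0-\tilde O(\Delta)\le N^\circ\le N\le N_0$.

*Proof.* First, $N\le\|Gf\|_2\lesssim1$. Apply Lemma 5 to the balls $\mathcal C$ of radius $a\in n^{-1}\mathbb N\cap[0,n]$. We have $N\le a+\Phi_{\mathcal C}$, and $\Phi_{\mathcal C}=0$ if $N\le a$. By (b), $N$ has oscillation $\lesssim\delta_{\sqrt n}\le\Delta$. Since $|X\setminus X^\circ|\lesssim nh^{m/3}$, part (a) gives $N-N^\circ\lesssim\Delta$.

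It remains to bound $N$ below. Suppose $N\le a=(\log n)^{-C_1}$, and use Lemma 1(a) with $M\asymp n/\log^2n$. After rounding the linear part, $f|_X$ is uniformly within $\tilde O(ah^s)$ of one of $e^{O(n/\log n)}$ vectors that depend only on $X$.

At least $n/2$ points have $\rho_i\ge h/\log n$. By (A.2), the value of $f$ at each of them has standard deviation $\gtrsim h^s$ given all the other values. For $C_1$ large, it follows that $\mathbb P(N\le a\mid X)\le e^{O(n/\log n)}2^{-n/2}$. ∎

## D Proof of Proposition 1

Fix a small $\varepsilon>0$ and put $L=n^{\varepsilon/(2s)}$. Below, $c>0$ depends only on $d$ and $\nu$ and may decrease from line to line.

**The dual solution.** The least norm is a seminorm of the data on $X^\circ$. Let $(a_i)$ be a supporting functional at $f|_{X^\circ}$, and set $\hat a=\frac12\sum a_i(\delta_{x_i}+\delta_{-x_i})$ and $\eta=T\hat a$. Then
$$|\eta|\le1,\qquad\langle\eta,\gamma\rangle=N^\circ\quad\text{whenever }\gamma\text{ fits }f.\tag{D.1}$$
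Summing over one class, $\sum a_i^2=\langle\eta,T^{-1}\sum a_i\omega_i\rangle$. Hence (A.1) and (B.2) give
$$\sum_{i\in\text{class }\rho}a_i^2\lesssim\rho^{-3}.\tag{D.2}$$

**Lemma 7.** W.o.p., $\|H_\rho\eta\|_2\lesssim L^{-c}$ for all $\rho\le h/L^2$.

*Proof.* Let $r=h/L$ and $\psi=(1-\Lambda_r)\eta$. Since $\|(1-\Lambda_\rho)\Lambda_r\eta\|_\infty\lesssim\rho/r$ and $|\psi|\le2+O(r^2)$, it suffices to prove $\|\psi\|_1\lesssim L^{-c}$.

*Step 1: $\psi$ has a short description.* There are $\lesssim n/L$ points with $\rho_i\le hL^{-1/4}$; keep their atoms in $\hat a$. The other points have $\sum a_i^2\lesssim L^{3/4}h^{-3}$. Discard those with $|a_i|<n^{-2}$, and group the rest by the dyadic size of $|a_i|$.

A band $B_r(x)$ contains $\lesssim nh$ points, so each group $u$ has $[u]_r^2\lesssim nL^{7/4}h^{-3}$. Apply Lemma 1(b) to each group with $M\asymp n/L$. We obtain an $\tilde O(n/L)$-network $v$ such that $\psi_0=(1-\Lambda_r)Tv$ satisfies
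$$\|\psi-\psi_0\|_\infty\lesssim L^{-1/8}.$$
We may assume $\|\psi_0\|_1\ge1/n$. Thus $\psi_0$ belongs to a deterministic family of $e^{\tilde O(n/L)}$ functions with $|\psi_0|\le3$ and $\|\psi_0\|_1\ge1/n$.

*Step 2: some nearly optimal network charges $|\psi_0|$.* For each function in this family, consider the admissible set
$$\mathcal C=\Big\{\gamma:\ \|\gamma\|\le N_0,\quad\int\big(1-\tfrac13|\psi_0|\big)\,d|\gamma|\le N_0\big(1-\tfrac16\|\psi_0\|_1\big)\Big\}.$$
Let $\gamma$ be a minimizer for an instance with $N\le N_0$. Over uniform rotations $O$, the quantity $\int|\psi_0\circ O|\,d|\gamma|$ has mean $N\|\psi_0\|_1$ and is at most $3N$. It is therefore at least half its mean for a fraction at least $\|\psi_0\|_1/6$ of the rotations.

By rotation invariance of the data, $\mathbb P(X\text{ regular},\ \Phi_{\mathcal C}=0)\ge1/(12n)$. This event meets the event of Lemma 5(b). Hence, w.o.p., $\Phi_{\mathcal C}\lesssim L^{-b/(2m)}$ for all $\psi_0$ at once. So for each $\psi_0$, some $\gamma$ fitting $f$ satisfies both inequalities defining $\mathcal C$, up to $\tilde O(L^{-c})$.

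We can also require $\langle\psi_0,\gamma\rangle\le\tilde O(L^{-c})$. If this pairing is positive, apply Lemma 4 to the set of targets that have such a $\gamma$ with positive pairing, and replace $\gamma$ by $G(f+f')-\gamma'$. Since $\|\gamma\|\ge N\ge N_0-\tilde O(\Delta)$, we obtain
$$\int|\psi_0|\,d|\gamma|-\langle\psi_0,\gamma\rangle\ge\tfrac12N_0\|\psi_0\|_1-\tilde O(L^{-c}).$$

*Step 3: comparison with duality.* Let $\varsigma=d\gamma/d|\gamma|$. Pointwise,
$$|\psi|-\varsigma\psi=2(\varsigma\Lambda_r\eta-\varsigma\eta)_+\le2(1-\varsigma\eta)+Cr^2.$$
By (D.1), its integral against $|\gamma|$ is at most $2(\|\gamma\|-N^\circ)+Cr^2\|\gamma\|\lesssim L^{-c}$. Steps 1 and 2 and $N_0\gtrsim1$ now give $\|\psi\|_1\lesssim L^{-c}$. ∎

Let $\rho_0$ be a dyadic number comparable to $h^{4/3}/L^2$.

**Lemma 8.** W.o.p., every even measure $u$ satisfies $|\langle\eta,u\rangle|\lesssim L^{2s}\|u\|_*+L^{-c}[u]_{\rho_0}$.

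*Proof.* Normalize $[u]_{\rho_0}=1$. Let $r$ be the largest dyadic number below $h/L^2$, and put $P_\rho=H_\rho-H_{\rho/2}$. Summing over dyadic scales,
$$\langle\eta,u\rangle=\langle\eta,(1-H_r^2)u\rangle+\sum_{\rho_0<\rho\le r}\langle P_\rho\hat a,(H_\rho+H_{\rho/2})Tu\rangle+\langle\hat a,H_{\rho_0}^2Tu\rangle.\tag{D.3}$$
The first term is $\lesssim L^{2s}\|u\|_*$ by (S1).

*A sampling bound.* If $Z=H_\rho Tu$ or $Z=H_{\rho/2}Tu$, let $Z^\sharp(x)$ be the root mean square of $Z$ on the cap of radius $d\rho$ about $x$. If $Z=H_{\rho_0}^2Tu$, let $Z^\sharp=|Z|$ and $\rho=\rho_0$. In each case $\|Z^\sharp\|_2=\|Z\|_2\lesssim h^s\|u\|_*$ by (S2). We claim that, w.o.p., for all $u$ and all dyadic $\rho'\in[\rho_0,2h]$,
$$\sum_{i\in I_{\rho'}}Z^\sharp(x_i)^2\lesssim n(\rho'/h)^m\|Z\|_2^2+\rho^3\lesssim\rho'^3\|u\|_*^2+\rho^3.\tag{D.4}$$

Take a dyadic level $\zeta$ with $n^{-3}\le\zeta\le\|Z\|_\infty\lesssim\rho^{3/2}$. By Lemma 1(b), replacing $u$ by an $M$-network with $M\lesssim\rho^3/\zeta^2$ gives a function $\tilde Z$ within $\zeta/4$ of $Z$. The set $U=\{\tilde Z^\sharp>\zeta/2\}$ contains $\{Z^\sharp>\zeta\}$ and has measure at most $16\|Z\|_2^2/\zeta^2$.

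By Lemma 2 and a union bound over networks and dyadic parameters, $U$ contains $\lesssim n(\rho'/h)^m\tau(U)+M$ points of $I_{\rho'}$. Multiply by $\zeta^2$ and sum over the $O(\log n)$ levels; lower levels are negligible. This proves the first inequality in (D.4). The second uses $m\ge3$.

*The middle terms of (D.3).* Write $P_\rho=H_\rho(1-H_{\rho/2})-H_{\rho/2}(1-H_\rho)$. Then (S1) and Lemma 7 give $\|P_\rho\hat a\|_2\lesssim\rho^{-s}L^{-c}$. The even function $P_\rho\hat a$ is supported in the caps of radius $d\rho$ about $\pm X^\circ$. Let $\tilde a_i$ be $\rho^{m/2}$ times its $L^2$ norm on the cap about $x_i$. These caps have overlap $\lesssim1$, so
$$|\langle P_\rho\hat a,Z\rangle|\lesssim\sum_i\tilde a_iZ^\sharp(x_i),\qquad\sum_i\tilde a_i^2\lesssim L^{-2c}\rho^{-3}.$$
If $\rho_i>2d\rho$, only the atom at $x_i$ contributes to its cap, and so $\tilde a_i\lesssim|a_i|$. Group these points by class $\rho'$. Put all other points in one group, which lies in $I_{\rho'}$ for some $\rho'\asymp\rho$. By (D.2), every group has
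$$\sum\tilde a_i^2\lesssim\min\{\rho'^{-3},L^{-2c}\rho^{-3}\}.$$
By Cauchy–Schwarz and (D.4), each group contributes $\lesssim\|u\|_*+L^{-c}$.

*The last term of (D.3).* Only classes $\rho'\ge h^{4/3}$ occur. By (D.2) and (D.4), each contributes $\lesssim\|u\|_*+(\rho_0/\rho')^{3/2}\lesssim\|u\|_*+L^{-3}$. ∎

Fix an $h$-net of the sphere with $O(n)$ points. A *net band* is a set $B_{2h}(x)$ with $x$ in this net. Every band $B_h(x)$ lies in a net band.

**Proposition 1.** For every $\varepsilon>0$, the following holds w.o.p. If $\gamma$ fits $f$, $\|\gamma\|\le n$, and $S$ is a union of $J\le1/h$ net bands, then
$$|\gamma|(S)\lesssim\|\gamma\|-N+n^\varepsilon\Big(\Delta+\sqrt{Jh}\,(1+\|\gamma\|_*)\Big).$$

*Proof.* Put $q=Jh$. For each $S$, fix an even cutoff $1_S\le\chi\le1$ with $j$-th derivatives $O(h^{-j})$ and support of measure $O(q)$. Choose dyadic $\mu,t$ with
$$\mu\le\int\chi\,d|\gamma|<2\mu,\qquad t/2<1+\|\gamma\|_*\le t.$$
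We may assume $\mu\ge2(\|\gamma\|-N)$ and $\mu\ge L^2\Delta$, since otherwise there is nothing to prove. We show that $\mu\lesssim L^{2s}\sqrt q\,t$.

*Step 1: describing $\gamma$.* Sample $M\asymp\rho_0^{-1}\log^2n$ points $\theta_j$ from the normalization of $\chi|\gamma|$, and round them to the grid. By Chernoff's inequality on a $\rho_0$-net of centers, some outcome satisfies, for all $x$,
$$(\chi|\gamma|)(B_{\rho_0}(x))\le W(x):=4\mu\Big(\frac{\#\{j:|\theta_j\cdot x|\le4\rho_0\}}M+\rho_0\Big).\tag{D.5}$$
Note that $\int W\,d\tau\le C\mu\rho_0$. Let $\mathcal C$ be the set of even measures that satisfy (D.5) and
$$\int(1-\chi)\,d|\gamma|\le N_0-\frac\mu2,\qquad\int\chi\,d|\gamma|\le2\mu,\qquad\|\gamma\|_*\le t.$$
This set is admissible and contains our $\gamma$, so $\Phi_{\mathcal C}(X,f)=0$.

The possible sets $\mathcal C$ form a deterministic family of size $e^K$, with $K\lesssim L^2h^{-4/3}$. Since $m\ge4$,
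$$\delta_{\sqrt{nK}}\lesssim(L^2h^{m-4/3})^{b/(2m)}\le L\Delta.$$
Assume that our instance lies in the event of Lemma 5(b) for this family. Then $\Phi_{\mathcal C}\lesssim L\Delta$ throughout that event.

*Step 2: averaging over rotations.* By rotation invariance and Fubini's theorem, there is an instance satisfying Lemmas 6 and 8 for which $\Phi_{O\mathcal C}\lesssim L\Delta$ on a set $\mathcal O$ of rotations of Haar measure at least $1/2$. The desired bound involves only $\mu,q,t$, so we may work with this instance.

For $O\in\mathcal O$, choose measurably $\gamma_O\in O\mathcal C$ that fits the target after adding a density of norm $\lesssim L\Delta$. Let $\chi_O$ be the rotated cutoff. By (D.1) and Lemma 6,
$$\langle\eta,\chi_O\gamma_O\rangle\ge N^\circ-\tilde O(L\Delta)-(N_0-\mu/2)\ge\mu/4.$$
Thus $u=\int_{\mathcal O}\chi_O\gamma_O\,dO$ satisfies $\langle\eta,u\rangle\ge\mu/8$. Also $\|u\|\le2\mu$ and $|u|(B_{\rho_0}(x))\le\int W\,d\tau$ for all $x$. Hence $[u]_{\rho_0}\lesssim\mu$.

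Let $\|\cdot\|_{(j)}$ be the Sobolev norm with multiplier $(1+hk)^j$. For integer $j$, Leibniz's rule gives $\int\|\chi_Op\|_{(j)}^2\,dO\le Cq\|p\|_{(j)}^2$, because each point lies in the support of $\chi_O$ for a fraction $O(q)$ of the rotations. Interpolating the linear map $p\mapsto(\chi_Op)_O$ extends this to $j=s$. By duality, $\|u\|_*\lesssim\sqrt q\,t$.

Lemma 8 now gives $\mu\lesssim L^{2s}\sqrt q\,t+L^{-c}\mu$, and the last term is absorbed. ∎

## E Asymptotics of generalization

We prove that, for each small $\varepsilon>0$, w.o.p. every $\gamma$ that fits $f$ with $\|\gamma\|\le N+\tilde O(\Delta)$ has an error $e=T\gamma+\ell-f$ satisfying
$$\|e\|_2\lesssim n^\varepsilon h^{s-\kappa/2}.\tag{E.1}$$

**Decomposition into bands.** Choose $\lfloor1/h\rfloor$ net bands greedily, each carrying as much as possible of the mass of $|\gamma|$ not yet covered. Let $\mu_1\ge\mu_2\ge\cdots$ be these masses, and set
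$$D_j=\mu_j\sqrt{j/h},\qquad D=\max_jD_j.$$
Since $\mu_j\le\|\gamma\|/j$, we have $D\lesssim h^{-1/2}$. The part $u$ of $\gamma$ removed at steps $j,\dots,2j-1$ has $[u]_h\le D_j$. The part left at the end has $[u]_h\lesssim1$.

**Level sets of the error.** Split $X$ into two halves by index. Let $\pi(x)$ be the point of the first half nearest to $x$. W.o.p., $\operatorname{dist}(x,\pi(x))\le h\log n$ for all $x$. Write $\partial F=F-F\circ\pi$. For a small dyadic $w\ge h\log n$, put $Y=\partial H_wT\gamma$. Since $e$ vanishes on $X$ and $H_w\ell=0$,
$$e-Y=\partial(1-H_w)e-\partial H_wf.$$
By (S1), the first term at $x$ is $\lesssim h/w$ times the mean of $|e|$ on a cap of radius $Cw$ about $x$. By regularity and (B.1), both the $L^2$ norm of $e-Y$ and its root mean square on $X$ are therefore
$$\lesssim E_w:=(h/w)\|e\|_2+h^s(w/h)^\nu.$$
In particular, the root mean square of $Y$ on $X$ is $\lesssim E_w$.

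Suppose that an $M$-network $v$ satisfies $\|H_wT(\gamma-v)\|_\infty\le\zeta/8$, for a dyadic $\zeta\in[n^{-2},n^2]$. Then
$$\tau(|Y|>\zeta)\lesssim E_w^2/\zeta^2+M/n.\tag{E.2}$$
To see this, let $\tilde Y=\partial H_wTv$. The set $U=\{|\tilde Y|>\zeta/2\}$ lies between $\{|Y|>\zeta\}$ and $\{|Y|>\zeta/4\}$, so it contains $\lesssim nE_w^2/\zeta^2$ sample points. Given the first half of the sample, it belongs to a fixed family of $e^{\tilde O(M)}$ sets. Chernoff's inequality for the second half and a union bound give (E.2) w.o.p., simultaneously for all choices.

**A first bound.** Apply Lemma 1(b) to the $O(\log n)$ parts of $\gamma$. At every level $\zeta\le\|Y\|_\infty\lesssim w^{3/2}(1+D)$, we may take $M\lesssim w^3(1+D)^2/\zeta^2$. Summing (E.2) over levels yields
$$\|e\|_2\lesssim E_w+h^s(w/h)^{3/2}(1+D).$$
Take $w/h$ to be a power of $\log n$ large enough to absorb the first term of $E_w$. Then
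$$\|e\|_2\lesssim h^s(1+D).\tag{E.3}$$
To prove (E.1), we suppose that $D>n^\varepsilon h^{-\kappa/2}$ and derive a contradiction.

**Choosing the heavy bands.** Put $\alpha=\varepsilon/(d+4)$, $l_*=\lceil1/\alpha\rceil$ and $\varepsilon_0=\alpha5^{-l_*}$. For $0\le l\le l_*$, let $R_l=n^{\varepsilon_05^l}$, and let $J_l$ be the largest $j$ with $D_j\ge D/R_l$. These indices are nondecreasing and lie in $[1,n]$, so $J_{l+1}\le n^\alpha J_l$ for some $l<l_*$. For this $l$, set
$$R=R_l,\qquad q=J_lh,\qquad t=D/R^2,\qquad\lambda=n^\alpha\sqrt q.$$
Then $n^{\varepsilon_0}\le R\le n^{\alpha/5}$ and $t\ge1$. We record three facts.

1. The union $S$ of the first $J_l$ bands has $|\gamma|(S)\ge J_l\mu_{J_l}\ge D\sqrt q/R$. As $\|\gamma\|\lesssim1$, this implies $\lambda\le1$.
2. The first $J_{l+1}$ bands carry a mass at most $2D\sqrt{J_{l+1}h}\le2\lambda t$.
3. The rest of $\gamma$ splits into $O(\log n)$ parts $u$ with $[u]_h\lesssim D/R^5$.

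**The excess error has a short description.** Take $w\asymp R^2h\log n$. By (E.3) and $R^{2\nu+2}\le D$, we have $E_w\lesssim th^s$.

Let $y_0=\lambda^{-m/3}\in[1,n^{1/6}]$. For $1/4\le y\le2y_0$, take $M\asymp n/y^2$. Lemma 1(a) approximates the contribution to $H_wT\gamma$ of the part in fact 2 with error
$$\lesssim\lambda t\,h^sy^{1+3/m}\lesssim y\,th^s.$$
Lemma 1(b) approximates that of each part in fact 3 with error $\lesssim w^{3/2}DR^{-5}M^{-1/2}\lesssim y\,th^s$. After enlarging $M$ by a power of $\log n$, (E.2) gives
$$\tau(|Y|>y\,th^s)\lesssim y^{-2}.\tag{E.4}$$

Choose a dyadic $\zeta_0\in[\frac12y_0th^s,\,y_0th^s]$. Let $\tilde Y$ be the approximant at this level, so that $\|Y-\tilde Y\|_\infty\le\zeta_0/4$, and put $F=\tilde Y\,1_{\{|\tilde Y|>\zeta_0\}}$. By (E.4),
$$\|Y-F\|_2^2\le\int_{\{|Y|\le2\zeta_0\}}Y^2\,d\tau+\zeta_0^2\,\tau(|Y|>\zeta_0/2)\lesssim t^2h^{2s}.$$
Hence $\|e-F\|_2\lesssim th^s$. The even part of $e$ is $T\gamma-f$, so (A.1) and (B.1) give
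$$\|\gamma-T^{-1}F_{\rm even}\|_*\lesssim t.$$
Given $X$, the pair $(F,S)$ belongs to a family of size $e^K$ with $K\lesssim n\lambda^{2m/3}+1/h$. For this $K$ we have $\delta_K+\Delta\lesssim n^\alpha q^{b/3}$.

**Cancelling the excess error.** Round the three numbers $\|\gamma\|$, $|\gamma|(S^c)$ and $\|\gamma-T^{-1}F_{\rm even}\|_*$ up to multiples of $1/n$. Consider the set of targets fitted by a measure that obeys these three upper bounds. Lemma 4 holds w.o.p. for all such sets and all dyadic $K$ at once. It supplies a target $f'$ with $\|G(f+f')\|_2\lesssim\delta_K$, and a measure $\gamma'$ that fits $f'$ and obeys the same bounds. Then
$$\bar\gamma=\tfrac12\big(\gamma-\gamma'+G(f+f')\big)$$
fits $f$. The pattern $F$ cancels in $\gamma-\gamma'$, so $\|\bar\gamma\|_*\lesssim t$. Moreover,
$$N\le\|\bar\gamma\|\le N+\tilde O(n^\alpha q^{b/3}),\qquad|\bar\gamma|(S^c)\le N-|\gamma|(S)+\tilde O(n^\alpha q^{b/3}).$$
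Consequently $|\bar\gamma|(S)\ge|\gamma|(S)-\tilde O(n^\alpha q^{b/3})$. Apply Proposition 1 to $\bar\gamma$ with exponent $\varepsilon_0/2$, and use fact 1:
$$\frac{D\sqrt q}R\lesssim n^\alpha q^{b/3}+n^{\varepsilon_0/2}\,\frac{D\sqrt q}{R^2}.$$
Since $R\ge n^{\varepsilon_0}$, the last term is absorbed. Since $q\ge h$, we get $D\lesssim n^{2\alpha}q^{-\kappa/2}\le n^{2\alpha}h^{-\kappa/2}$. As $2\alpha<\varepsilon$, this is the desired contradiction, and (E.1) follows.

**Proof of Theorem 1(a).** A linear function $v\cdot x$ is the output of two neurons with total norm $2|v|$. Take a measure attaining $N$. Its linear part $\ell$ is the odd part of its error, so (E.3) gives $\|\ell\|_2\lesssim h^{s-1/2}\le\Delta$. W.o.p. the linear part of $Af^*$ has norm $\lesssim A\le h^b\le\Delta$. Therefore $AN^*\le N+\tilde O(\Delta)$.

If $\gamma\in\mathcal M_n$, the even part of $A\gamma$ fits $f$ with error $A(T\gamma-f^*)$. Its norm is at most $(1+\sqrt h)AN^*\le N+\tilde O(\Delta)$. By (E.1), w.o.p.
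$$\sup_{\gamma\in\mathcal M_n}\|T\gamma-f^*\|_2^2\lesssim n^{2\varepsilon}h^{2\nu-\kappa}.\tag{E.5}$$

It remains to average over the target. Fix any $C$. By Markov's inequality, with probability tending to one, $X$ is regular and (E.5) fails with conditional probability at most $n^{-C}$. For regular $X$ we always have
$$\sup_{\gamma\in\mathcal M_n}\|T\gamma-f^*\|_2\le2N^*+\|f^*\|_2\lesssim A^{-1}\|Gf\|_2+\|f^*\|_2.$$
By Lemma 3 and Gaussian concentration, the fourth moment of the right-hand side is polynomial in $n$. For $C$ large, Cauchy–Schwarz shows that the failure event contributes negligibly to the expectation. Since $\varepsilon$ is arbitrary, part (a) follows. ∎
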